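\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{An obstruction to extending the characterization of the domain of attraction to the case of spectral radius one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a polynomial diffeomorphism $f$ of $\R^4$, tangent to the identity, for which the origin is asymptotically stable with a power rate, but the analytic characterization of the domain of attraction fails for every nonzero analytic right-hand side $W\ge0$. More generally, if $W\ge0$ is smooth and vanishes at $0$ to finite order, then $\sum_k W(f^k(x))$ either diverges on a dense subset of the domain of attraction, or is continuous there and differentiable at no point $x\neq0$. For $(1-\eps)f$, the analytic Lyapunov function $\sum_k\|x_k\|^2$ oscillates by a fixed fraction of its size on exponentially small balls, at every point of a fixed spherical shell.
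\end{abstract}

\section{Introduction}

Let $0$ be an asymptotically stable fixed point of the system
\begin{equation}
x_{k+1}=f(x_k),\qquad k=0,1,2,\dots
\end{equation}
in $\R^n$. Write $DA(0)$ for the open set of points whose orbits tend to $0$, and $\partial_xf$ for the Jacobian matrix at $x$. For a function $W\ge0$ with $W(0)=0$, consider the equation
\begin{equation}\label{eq}
V(f(x))-V(x)=-W(x),\qquad V(0)=0 .
\end{equation}
A solution on $DA(0)$ which is continuous at $0$ must be equal to
\begin{equation}
V_W(x)=\sum_{k=0}^{\infty}W(f^k(x)).
\end{equation}

Take $f$ analytic and $W(x)=\|x\|^2$. In \cite{KBBB}, under the condition $\|\partial_0f\|<1$, the set $DA(0)$ is identified with the natural domain of analyticity of $V_W$ and estimated by successive Taylor expansions. Kaslik, Balint, Grigis and Balint \cite{KBGB} weakened the condition to $r(\partial_0f)<1$, where $r$ is the spectral radius. The only case left is $r(\partial_0f)=1$. The series may then diverge, but if the orbits decay like a power of $k$, convergence is restored by choosing $W$ of higher order. Such series do characterize $DA(0)$ through their finiteness \cite{SFL}. We ask whether some choice of $W$ also restores analyticity, at least away from the fixed point.

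Several obstructions at the equilibrium itself are known for polynomial vector fields. There may be no Lyapunov function analytic near it \cite{BR,AE,LF}, and even none definable in an exponentially bounded o-minimal structure \cite{Ga}. These results allow $V_W$ to be regular elsewhere; the example of \cite{AE}, for instance, has a rational Lyapunov function. For switched linear systems, Berger \cite{Be} found optimal and worst-case value functions which are non-differentiable on a dense set, for one smooth cost.

Here we give a single polynomial map for which, at all nonzero points and for all smooth non-flat $W\ge0$ at once, $V_W$ is not even H\"older continuous. We also obtain a lower bound for the polynomial approximation of the function of \cite{KBGB} as $r(\partial_0f)\to1$.

In the construction, the direction of $x_k$ moves chaotically, much faster than $\|x_k\|$ decreases. The decrease is exceptionally slow along one periodic motion of the direction, and no polynomial vanishes along that motion, so no $W$ of finite order can ignore it. That weakly damped sums along chaotic orbits behave like Weierstrass functions is a classical idea \cite{KMY}. The slow motion is singled out by subtracting a coboundary, as in ergodic optimization \cite{Je}.

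\section{The results}

Let $\osc(V,x,\delta)$ be the oscillation of $V$ on the ball $B(x,\delta)$. We begin with the regularity which always survives.

\begin{thm}\label{t1}
Let $f$ be of class $C^1$, with $\|f^k(x)\|\le Ck^{-1/q}$ for all $k\ge1$ and all $x$ near the asymptotically stable fixed point $0$. Let $W\ge0$ be of class $C^1$ on $DA(0)$, with $W(x)=O(\|x\|^m)$ at $0$ and $m>q$. Then $V_W$ is finite on $DA(0)$, and for $x\in DA(0)$ and small $\delta$,
\[
\osc(V_W,x,\delta)\le C_x\,(\log 1/\delta)^{-(m-q)/q}.
\]
\end{thm}

\begin{proof}
The iterates of a small closed ball about $x$ satisfy a bound of the same form. They stay in a compact set on which $f$ and $W$ have a Lipschitz constant $L\ge2$. On $B(x,\delta)$, the sum of the first $j$ terms of $V_W$ oscillates by $O(L^j\delta)$, and the remainder is $O(j^{1-m/q})$. Take $j=\lfloor\log(1/\delta)/(2\log L)\rfloor$.
\end{proof}

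\begin{thm}\label{t2}
There is an even integer $q_0$ such that for every even $q>q_0$ there is a polynomial diffeomorphism $f$ of $\R^4$, with $f(0)=0$ and $\partial_0f=I$, having the following properties. The origin is asymptotically stable, and $\|f^k(x)\|\le Ck^{-1/q}$ near it. Let $W\ge0$ be any $C^\infty$ function on $DA(0)$ which vanishes at $0$ to a finite order $m\ge1$.
\begin{enumerate}
\item[(a)] If $m\le q$, then $V_W=+\infty$ on a dense subset of $DA(0)$.
\item[(b)] If $m>q$, then $V_W$ is continuous on $DA(0)$, and for every $x\in DA(0)\setminus\{0\}$ there is $c>0$ such that, for all small $\delta$,
\[
\osc(V_W,x,\delta)\ge c\,(\log1/\delta)^{-(m-q)/(q-q_0)}.
\]
So $V_W$ is not differentiable at $x$ and satisfies no H\"older condition at $x$.
\end{enumerate}
The same properties hold for every injective $C^\infty$ local diffeomorphism of $\R^4$ with the same Taylor polynomial of degree $q+1$ at $0$. One such map is analytic and has $DA(0)=\R^4$.
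\end{thm}

\begin{thm}\label{t3}
Let $f$ be as in Theorem \ref{t2}. For $0<\eps\le1/2$ put $f_\eps=(1-\eps)f$, so that $r(\partial_0f_\eps)=1-\eps$, and let $V_\eps(x)=\sum_k\|f_\eps^k(x)\|^2$. There is a ball $B_0$ about $0$ contained in the domain of attraction of every $f_\eps$. For each compact $K\subset B_0\setminus\{0\}$ there is $c\in(0,1)$ such that, for all small $\eps$ and all $x\in K$,
\begin{equation}\label{osceps}
\osc(V_\eps,x,\delta_\eps)\ge c\,\sup_{B_0}V_\eps,\qquad
\delta_\eps=\exp\big(-c\,\eps^{-(1-q_0/q)}\big).
\end{equation}
\end{thm}

Since $q_0$ is fixed, the ratio of the exponents in Theorems \ref{t1} and \ref{t2} tends to $1$ as $q\to\infty$. For $W=\|x\|^m$ with even $m>q$, the function $V_W$ is positive away from $0$. It also tends to $+\infty$ at the boundary of $DA(0)$, because the series diverges there and its partial sums are continuous. Thus analyticity is the only conclusion of \cite{KBGB} which is lost. The construction does not give a numerical value of $q_0$, and we do not settle dimensions two and three.

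Below, $c$ and $C$ denote positive constants independent of the point, the iterate, $\eps$ and $\delta$. We write $\asymp$ for two-sided bounds with such constants.

\subsection{The motion of the directions}

Let $M=\R P^3$ and let $[x]\in M$ be the line through $x\ne0$. We say that $x$ lies \emph{over} $E\subset M$ if $[x]\in E$. A homogeneous polynomial $w$ of even degree defines the function $w[x]=w(x/\|x\|)$ on $M$.

Let $Y$ be a homogeneous polynomial vector field on $\R^4$, of odd degree $d+1$, with $\langle Y(x),x\rangle=0$. Its flow $\phi_t$ preserves the spheres. The restriction to the unit sphere induces a flow on $M$, also written $\phi_t$. A prime denotes differentiation along this flow on $M$.

Near a periodic orbit of saddle type with positive multipliers we use Floquet coordinates $(\theta,p_1,p_2)$. In these the orbit is $\{p=0\}$, and
\begin{equation}\label{floq}
\theta'=1+O(|p|),\quad p_1'=\lambda_1p_1+O(|p|^2),\quad p_2'=-\lambda_2p_2+O(|p|^2),
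\end{equation}
with $\lambda_1,\lambda_2>0$.

We use three known results.
\begin{itemize}
\item Some smooth embedding of the closed disc into its interior has a topologically mixing hyperbolic attractor with one-dimensional stable and unstable bundles \cite{Pl}.
\item A transitive hyperbolic attractor of a flow persists under $C^1$-small perturbations. It contains the strong unstable manifolds of its points, and their local pieces vary continuously. It has local product structure, and the stable manifold of any of its periodic orbits meets it in a dense set \cite{FH}.
\item For every large $e$, a homogeneous polynomial vector field of degree $e$ on $\mathbb C^4$, chosen outside a countable union of proper algebraic subsets, defines a foliation of $\mathbb CP^3$ with no invariant algebraic curve or surface. This is the theorem of \cite{CP} for $\mathbb CP^3$ and $\mathcal O(1)$.
\end{itemize}

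\begin{lem}\label{l1}
There are an even $d\ge4$, a field $Y$ as above, and a homogeneous polynomial $\Psi$ of degree $d+2$, with the following properties.
\begin{enumerate}
\item[(i)] The flow points strictly inward along the boundary of a compact domain $N\subset M$. The set $\Lambda=\bigcap_{t\ge0}\phi_t(N)$ is a transitive hyperbolic attractor with one-dimensional stable and unstable bundles. It contains two periodic orbits $\gamma_0\neq\gamma_1$ with positive multipliers.
\item[(ii)] For some volume form $\nu$, the flow has positive divergence on $M\setminus\operatorname{int}N$.
\item[(iii)] No nonzero homogeneous polynomial vanishes over $\gamma_0$.
\item[(iv)] For some $v\in C^\infty(M)$, the function $\psi=\Psi-v'$ satisfies $\psi\asymp\operatorname{dist}(\cdot,\gamma_0)^2$ on $M$.
\end{enumerate}
\end{lem}

\begin{proof}
Some iterate of Plykin's embedding preserves orientation and has two fixed points with positive eigenvalues in its attractor. This iterate is isotopic to the inclusion of the disc in $\R^2$. Its suspension can therefore be realized in $\R^2\times S^1$, which embeds in $\R^3\subset M$. Choosing a trapping domain $N$ and extending the field, we obtain a smooth field $Z$ on $M$ satisfying (i).

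Let $\beta$ be a smooth function with $Z\beta>0$ on $\partial N$. Multiplying any volume form by $e^{C\beta}$, with $C$ large, gives a form $\nu$ with $\operatorname{div}_\nu Z>0$ on $\partial N$. The flux of $Z$ out of each component $R$ of $M\setminus\operatorname{int}N$ is positive. Hence some smooth function $g>0$ on $R$ agrees with $\operatorname{div}_\nu Z$ near $\partial R$ and has the same integral. The form $(g-\operatorname{div}_\nu Z)\nu$ has integral zero, so it equals $d(\iota_{Z_1}\nu)$ for a field $Z_1$ compactly supported in the interior of $R$. Adding these fields to $Z$ gives (ii).

Properties (i) and (ii) are $C^1$-open. Lift $Z$ to an odd field on the unit sphere and approximate it in $C^1$ by an odd polynomial map $P$. Using powers of $\|x\|^2$, make $P$ homogeneous of large degree. Put $Y=\|x\|^2P-\langle P,x\rangle x$. The real points of a proper complex algebraic set form a null set, so we may take $P$ generic in the sense of \cite{CP}.

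The Zariski closure of the connected analytic curve $\gamma_0$ in $\mathbb CP^3$ is irreducible and has positive dimension. If a homogeneous polynomial $w$ vanishes over $\gamma_0$, so does $Y\cdot\nabla w$, and then so does $P\cdot\nabla w$ by Euler's identity. The closure is thus invariant under the foliation, and must be $\mathbb CP^3$. This proves (iii).

For (iv), choose a smooth $\psi_*$, positive off $\gamma_0$ and equal to $|p|^2$ near $\gamma_0$. Choose an even homogeneous polynomial $\Psi_1$ for which $E=\Psi_1-\psi_*$ is small in $C^3(M)$. Near $\gamma_0$ write
\[
E=E_0+E_1p_1+E_2p_2+O(|p|^2),\qquad \theta'=1+b_1p_1+b_2p_2+O(|p|^2),
\]
with coefficients depending on $\theta$. Let $\bar E$ be the mean of $E_0$. The equations
\[
\dot v_0=E_0-\bar E,\qquad \dot v_1+\lambda_1v_1=E_1-b_1\dot v_0,\qquad \dot v_2-\lambda_2v_2=E_2-b_2\dot v_0
\]
have periodic solutions of $C^3$ norm at most $C\|E\|_{C^3}$. Let $v$ be $v_0+v_1p_1+v_2p_2$ times a fixed cutoff function. Then $E-\bar E-v'$ vanishes on $\gamma_0$ together with its first derivatives, and its $C^2$ norm is at most $C\|E\|_{C^3}$. For small $E$ its absolute value is therefore at most $\psi_*/2$. So $\Psi=\Psi_1-\bar E$ satisfies (iv).

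Finally, powers of $\|x\|^2$ make $\Psi$ homogeneous and adjust the degrees of $Y$ and $\Psi$, without changing anything on $M$.
\end{proof}

\subsection{The map}

Put $q_0=d+2$, fix an even $q>q_0$, and let $b=q-q_0\ge2$. Let $f$ be any injective $C^\infty$ local diffeomorphism of $\R^4$ with
\begin{equation}\label{map}
f(x)=\phi_1(x)-\|x\|^{b-2}\Psi(x)\,x-\|x\|^qx+O(\|x\|^{q+2}).
\end{equation}
The polynomial and the globally attracting choices are given in Section 3. We treat $f_\eps=(1-\eps)f$ for all $0\le\eps\le1/2$ together.

Write $\rho=\|x\|$. Since $\phi_1(x)=x+Y(x)+O(\rho^{2d+1})$ and $d\ge4$,
\[
f(x)=\big(1-\rho^{q-2}\Psi[x]-\rho^q\big)\phi_1(x)+O(\rho^{q+2}).
\]
Hence, for each $g\in C^\infty(M)$,
\begin{equation}\label{ang}
g[f_\eps(x)]-g[x]=\rho^d\big(g'[x]+O(\rho^4)\big).
\end{equation}
As $\phi_1$ preserves the norm, we also have $\|f(x)\|^{-b}=\rho^{-b}+b\rho^d(\Psi[x]+\rho^2+O(\rho^3))$. Thus the function $U(x)=\|x\|^{-b}/b-v[x]$ satisfies, for small $\rho$,
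\begin{equation}\label{rad}
U(f_\eps(x))-U(x)\asymp\rho^d(\psi[x]+\rho^2)+\eps\rho^{-b}.
\end{equation}

Let $\cD=\{x\ne0:U(x)>u_0\}$. The large number $u_0$ depends only on $f$ and will be increased finitely many times. The set $\cD$ is a small punctured neighbourhood of $0$, mapped into itself by each $f_\eps$. On it $U\asymp\rho^{-b}$ and $U<U\circ f_\eps\le CU$.

By \eqref{rad} and convexity, each step increases $U^{q/b}$ by at least $c$. Each step also multiplies $U$ by at least $1+c\eps$. Therefore
\begin{equation}\label{decay}
\|f_\eps^k(x)\|\le C(\rho^{-q}+k)^{-1/q},\qquad \|f_\eps^k(x)\|\le C\rho e^{-c\eps k}\qquad(x\in\cD).
\end{equation}
This proves asymptotic stability and the stated rate. For $\eps>0$, we use the first bound up to $k=\lceil1/\eps\rceil$ and the second from there on, and obtain
\begin{equation}\label{sup}
\sup_{\cD}V_\eps\le C\eps^{2/q-1}.
\end{equation}

Let $\cT_i=\{|p_1|\le\eta,\ |p_2|\le\eta\}$ be disjoint tubes about $\gamma_i$, for a small fixed $\eta$. On $\cT_1$ we have $\psi\ge c$. So if the whole forward orbit of $x\in\cD$ lies over $\cT_1$, then $q$ can be replaced by $q-2$ in \eqref{decay}. For such $x$,
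\begin{equation}\label{fast}
\sum_k\|f^k(x)\|^m\le C\rho^{m-q+2}\quad(\eps=0,\ m>q),\qquad V_\eps(x)\le C\eps^{2/(q-2)-1}\quad(\eps>0).
\end{equation}

The natural time for the motion of the direction is the \emph{clock}
\[
\tau_n(x)=\sum_{k<n}\|f_\eps^k(x)\|^d .
\]
We record three estimates.

\smallskip\noindent\emph{Distortion.} Put $B^*(x,s)=B(x,s\|x\|)$. Since $\|\partial_xf-I\|\le C\rho^d$, there is $L$ such that for $x\in\cD$ and $s\le1/2$,
\begin{equation}\label{dist}
B^*\big(f_\eps(x),se^{-L\rho^d}\big)\subset f_\eps(B^*(x,s))\subset B^*\big(f_\eps(x),se^{L\rho^d}\big).
\end{equation}

\noindent\emph{Rescaling.} If $\eps\le a^{d+2}$, then $a^{-1}f_\eps(az)=z+a^dY(z)+O(a^{d+2})$ in $C^1$ on compact sets. This is a perturbed Euler scheme for $Y$. Hence, for each fixed $T$, as $a\to0$,
\begin{equation}\label{euler}
a^{-1}f_\eps^k(az)=\phi_{ka^d}(z)+O(a^2)\quad\text{in }C^1(\{\tfrac12\le\|z\|\le2\}),\qquad ka^d\le T .
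\end{equation}

\noindent\emph{Smallness of $\eps$.} Let $K\subset\cD$ be compact, let $A$ be a constant, and suppose $\eps\le\ell^{-q/b}$. If $\ell$ is large, then $\eps\le\rho^{q-2}$ at all points of $\cD$ where $U\le A\ell$. At these points \eqref{rad} gives
\begin{equation}\label{step}
U(f_\eps(x))-U(x)\le C_0\rho^d,
\end{equation}
with $C_0$ independent of $A$. We apply this inductively, with $2C_0A$ in place of $A$. It shows that for $y\in K$ and large $\ell$,
\begin{equation}\label{clock}
\tau_n(y)\le A\ell\ \Longrightarrow\ U(f_\eps^n(y))\le C\ell,\quad n\le C\ell^{q/b},\quad \eps\le\|f_\eps^n(y)\|^{q-2},
\end{equation}
where $C$ depends on $A$.

\subsection{Orbits which follow a periodic direction}

The first lemma is an instance of Wa\.zewski's shooting argument. A path \emph{crosses} $\cT_i$ if it lies over $\cT_i$ and joins the faces $p_1=-\eta$ and $p_1=\eta$.

\begin{lem}\label{l2}
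Every path in $\cD$ which crosses $\cT_i$ contains a point whose whole forward orbit under $f_\eps$ lies over $\cT_i$.
\end{lem}

\begin{proof}
We use \eqref{floq} and \eqref{ang}, with $\eta$ small and then $u_0$ large. The image of a point over $\cT_i$ again has $|p_2|\le\eta$. If the point has $p_1=\pm\eta$, its image has $\pm p_1>\eta$.

An orbit can thus leave the tube for the first time only with $p_1>\eta$ or with $p_1<-\eta$. In the first case all its earlier points have $p_1>-\eta$, so nearby orbits starting over $\cT_i$ leave on the same side. The second case is symmetric. The two cases define disjoint, nonempty, relatively open subsets of the path, and these cannot cover it.
\end{proof}

\begin{lem}\label{l3}
Let $W\ge0$ be smooth and vanish at $0$ to finite order $m$. Suppose that $a=\|x\|$ is small, $\eps\le U(x)^{-q/b}$, and the forward orbit of $x$ lies over $\cT_0$. Then
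\[
\sum_kW(f_\eps^k(x))\ge c\,a^{m-q}.
\]
\end{lem}

\begin{proof}
Put $x_k=f_\eps^k(x)$ and $h_k=\|x_k\|^d$. Let $n$ be the first index with $U(x_n)\ge2U(x)$, and let $\tau=\tau_n(x)$. All sums in this proof are over $k<n$, where $\|x_k\|\asymp a$.

On $\cT_0$ we have $(p_1^2-p_2^2)'\ge c\psi$. Summing \eqref{ang} for this bounded function gives
\begin{equation}\label{psi}
\sum h_k\psi[x_k]\le C+Ca^4\tau .
\end{equation}
Since $\eps\le Ca^q$, summing \eqref{rad} gives $ca^{-b}\le U(x_n)-U(x)\le C+Ca^2\tau$. Hence $\tau\ge ca^{-b-2}$.

Let $w$ be the Taylor term of $W$ of degree $m$. It is nonnegative, so $m$ is even. By Lemma \ref{l1}(iii), its mean $\bar w$ along $\gamma_0$ is positive. Let $g(\theta)$ be a periodic primitive of $w|_{\gamma_0}-\bar w$. On $\cT_0$,
\[
w-g'=\bar w+O(|p|)\ge\bar w/2-C\psi .
\]
By \eqref{ang} and \eqref{psi}, $\sum h_kw[x_k]\ge\bar w\tau/2-C-Ca^4\tau\ge c\tau$. Consequently
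\[
\sum W(x_k)\ge ca^{m-d}\sum h_kw[x_k]-Ca^{m-d+1}\tau\ge ca^{m-d}\tau\ge ca^{m-q}.\qedhere
\]
\end{proof}

The next lemma shows that both tubes can be reached quickly from every small ball.

\begin{lem}\label{l4}
Let $K\subset\cD$ be compact. There is $C$ with the following property for all small $\delta$, where $\ell=\log(1/\delta)$. If $x\in K$, $0\le\eps\le\ell^{-q/b}$ and $i\in\{0,1\}$, then there are $y\in B(x,\delta)$ and $n$ such that $\tau_n(y)\le C\ell$ and $f_\eps^k(y)$ lies over $\cT_i$ for all $k\ge n$.
\end{lem}

\begin{proof}
\emph{Step 1: reaching $N$.} The measure $\mu=\nu\times d\rho/\rho$ on $\R^4\setminus\{0\}$ is invariant under dilations. With respect to it, the Jacobian determinant of $f_\eps$ at a point $z$ is $1+\|z\|^d(\operatorname{div}_\nu Y[z]+O(\|z\|^2))$. By Lemma \ref{l1}(ii), it is at least $\exp(c\|z\|^d)$ if $z\in\cD$ is not over $N$.

Suppose that no orbit starting in $B=B(x,\delta/2)$ has a point over $N$ at which $U\le A\ell$. For $y\in B$, let $k(y)$ be the first index at which $U>A\ell$. Then $k(y)\le C(A\ell)^{q/b}$. By \eqref{step}, the Jacobian of $f_\eps^{k(y)}$ at $y$ is at least $c\delta^{-c_1A}$, with $c_1>0$ independent of $A$. The image point belongs to $\{A\ell<U\le CA\ell\}$, a set of bounded $\mu$-measure. Splitting $B$ according to the value of $k(y)$ and using injectivity, we get
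\[
c\delta^4\le\mu(B)\le C(A\ell)^{q/b}\delta^{c_1A}.
\]
This is false for small $\delta$ if $c_1A>4$.

So the orbit of some $y_0\in B$ arrives over $N$ while $U\le A\ell$. Since $\psi\ge c$ outside $N$, \eqref{rad} shows that its clock at the first arrival is $O(\ell)$.

\smallskip\noindent\emph{Step 2: stretching a curve.} Over $\Lambda$ write $\R^4=E^u\oplus F$. Here $E^u$ is the unstable line, and $F$ at $z$ is spanned by the stable line, $Y(z)$ and $z$. The identity $\phi_t(sz)=s\phi_{s^dt}(z)$ gives
\[
(\partial_z\phi_t)z=\phi_t(z)+d\,t\,Y(\phi_t(z)).
\]
So the splitting is invariant, and on the unit sphere $\|\partial_z\phi_t|_F\|\le C(1+t)$, while $E^u$ is expanded exponentially. Fix $T$ such that $\partial_z\phi_T$ expands $E^u$ by at least $4\max(1,\|\partial_z\phi_T|_F\|)$ at these points.

Extend the splitting continuously to the directions near $\Lambda$. Call a regular $C^1$ curve \emph{unstable} if its tangent vectors $\xi$ satisfy $\|\xi_F\|\le\|\xi_u\|$. Define its \emph{size} as $\int\|\xi_u\|$ divided by the norm of its initial point. The size is comparable to the length divided by that norm.

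Take $N_1=\phi_{t_1}(N)$ with $t_1$ large, then $\sigma>0$ small, and then $u_0$ large. By continuity and \eqref{euler}, the following holds. Let $z\in\cD$ lie over $N_1$, let $\eps\le\|z\|^{d+2}$, and put $k=\lfloor T\|z\|^{-d}\rfloor$. Then the \emph{block} $f_\eps^k$ sends $z$ to a point over $N_1$. It also sends each unstable curve issuing from $z$, of size at most $\sigma$, to an unstable curve of at least twice the size. A block advances the clock by at most $2T$.

The clock of $y_0$ remains $O(\ell)$ in what follows, so \eqref{clock} supplies the required bound on $\eps$. By \eqref{euler}, the orbit of $y_0$ reaches a point $y_1$ over $N_1$ within bounded clock time after its arrival over $N$. By \eqref{dist}, every point of a ball $B^*(y_1,\delta^C)$ is the corresponding iterate of a point of $B(x,\delta)$. The intermediate iterates have norms comparable to those of $y_0$.

In this ball take an unstable segment issuing from $y_1$, of size at least $c\delta^C$. Apply successive blocks, cutting the curve back to size $\sigma$ whenever it exceeds that size. After $O(\ell)$ blocks the size is $\sigma$. Continue for $\lceil\ell\rceil$ further blocks. Let $\Gamma$ be the final curve and $a$ the norm of its initial point. By \eqref{rad}, $a\to0$ uniformly as $\delta\to0$, because the clock tends to infinity.

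\smallskip\noindent\emph{Step 3: crossing the tube.} We claim that, for small $\delta$, some $f_\eps^k(\Gamma)$ with $ka^d\le\ell$ contains a path crossing $\cT_i$. Suppose this fails along a sequence $\delta\to0$, with $x$ and $\eps$ allowed to vary.

By the Arzel\`a--Ascoli theorem, a subsequence of the curves $a^{-1}\Gamma$ converges uniformly to a path $\Gamma_\infty$. The cones are nearly constant along these curves, so their endpoints are at distance at least $c\sigma$. Hence $\Gamma_\infty$ is not constant.

For each fixed $j$, the composition of the last $j$ blocks converges, after rescaling, to $\phi_{jT}$. So $\phi_{-jT}(\Gamma_\infty)$ has diameter at most $C2^{-j}$, and its initial point is a unit vector over $N_1$. It follows that $\Gamma_\infty$ starts over $\Lambda$ and lies on the unit sphere. It also follows that it covers a nontrivial arc of a strong unstable manifold.

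By density and local product structure, the stable manifold of $\gamma_i$ meets the interior of this arc. For large $t$, the image of the arc under $\phi_t$ therefore contains a local strong unstable manifold close to that of a point of $\gamma_i$. On the latter $p_2=O(p_1^2)$. So, for some $t$, the path $\phi_t(\Gamma_\infty)$ runs from $p_1=-2\eta$ to $p_1=2\eta$ within $\{|p_2|<\eta\}$. By \eqref{euler}, for small $\delta$ in the subsequence, $f_\eps^k(\Gamma)$ with $k=\lfloor ta^{-d}\rfloor$ contains a path crossing $\cT_i$. Since $t\le\ell$ eventually, this is a contradiction.

Apply Lemma \ref{l2} to the crossing path, and let $y\in B(x,\delta)$ be the preimage of the point obtained. Each of the three steps has added $O(\ell)$ to its clock.
\end{proof}

\subsection{Proof of Theorems \ref{t2} and \ref{t3}}

Every nonzero point of $DA(0)$ is sent into $\cD$ by an iterate of $f$. This iterate is a local diffeomorphism, and the omitted terms of $V_W$ are smooth. It is therefore enough to prove Theorem \ref{t2} on $\cD$.

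\smallskip\noindent\emph{Theorem \ref{t2}(a).} By Lemma \ref{l4} with $\eps=0$, the points whose orbits eventually stay over $\cT_0$ are dense in $\cD$. If $m\le q$, Lemma \ref{l3} shows that the tails of their series do not tend to $0$. So these series diverge.

\smallskip\noindent\emph{A pair of points.} Let $V=\sum_kW\circ f_\eps^k$, where either $\eps=0$ and $m>q$, or $\eps>0$ and $W=\|x\|^2$. Let $K\subset\cD$ be compact, $x\in K$ and $\ell=\log(1/\delta)$. Assume that $\delta$ is small and $\eps\le(A\ell)^{-q/b}$, where $A\ge2$ depends only on $K$ and is chosen below.

Lemma \ref{l4} gives $y\in B(x,\delta/2)$ whose orbit stays over $\cT_1$ from some index $n$ on. Increase $n$ until the clock has advanced by a further amount between $\ell$ and $\ell+1$; this is possible by \eqref{clock}. Since $\psi\ge c$ on $\cT_1$, \eqref{rad} and \eqref{clock} give
\[
\tau_n(y)\le C\ell,\qquad n\le C\ell^{q/b},\qquad \|f_\eps^n(y)\|\le C\ell^{-1/b}.
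\]
By \eqref{dist}, we can choose $A$ so that all $z\in B(y,\delta^A)$ satisfy $f_\eps^k(z)\in B^*(f_\eps^k(y),\delta)$ for $k\le n$.

Apply Lemma \ref{l4} again, to the ball $B(y,\delta^A)$ and a compact neighbourhood of $K$. With \eqref{clock}, it gives $z\in B(y,\delta^A)\subset B(x,\delta)$ and $n'\ge n$ such that $U(f_\eps^{n'}(z))\le C_1\ell$ and the orbit of $z$ stays over $\cT_0$ from the index $n'$ on. Note that $\|f_\eps^{n'}(z)\|\asymp\ell^{-1/b}$.

The first $n$ terms of $V(y)$ and $V(z)$ differ by $O(\delta)$ each. Since $W\ge0$, we may discard the terms of $V(z)$ with $n\le k<n'$. Hence
\begin{equation}\label{pair}
V(z)-V(y)\ge V(f_\eps^{n'}(z))-V(f_\eps^n(y))-C\ell^{q/b}\delta .
\end{equation}

\noindent\emph{Theorem \ref{t2}(b).} Continuity follows from Theorem \ref{t1}. Lemma \ref{l3}, \eqref{fast} and \eqref{pair} give
\[
V(z)-V(y)\ge c\ell^{-(m-q)/b}-C\ell^{-(m-q+2)/b}-C\ell^{q/b}e^{-\ell}.
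\]
The first term dominates for large $\ell$, and $b=q-q_0$.

\smallskip\noindent\emph{Theorem \ref{t3}.} Take a ball $B_0\subset\cD\cup\{0\}$. Put $\ell=c_2\eps^{-b/q}$ with $c_2=1/\max(A,C_1)$, and note that $b/q=1-q_0/q$. Then $\eps\le(A\ell)^{-q/b}$, and $\eps\le U^{-q/b}$ at the point $f_\eps^{n'}(z)$.

The last point of the orbit of $z$ at which $\eps\le U^{-q/b}$ has norm $\asymp\eps^{1/q}$, because $U\circ f_\eps\le CU$. Lemma \ref{l3} at that point gives $V(f_\eps^{n'}(z))\ge c\eps^{2/q-1}$. By \eqref{fast} and \eqref{pair},
\[
V(z)-V(y)\ge c\eps^{2/q-1}-C\eps^{2/(q-2)-1}-o(1).
\]
Again the first term dominates, and \eqref{sup} yields \eqref{osceps}. \qed

\section{Examples}

The first two examples provide the maps announced in Theorem \ref{t2}. The third applies Theorem \ref{t3}.

\subsubsection*{Example 1}

Let $J$ be the Taylor polynomial of degree $q+1$ determined by \eqref{map}, and put
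\[
f(x)=J(x)+\kappa\|x\|^{q+2}x .
\]
We have $\|\partial_xJ-I\|\le C(\rho^d+\rho^q)$ on $\R^4$. The Jacobian matrix of the added term is symmetric and at least $\kappa\rho^{q+2}I$. For large $\kappa$, the symmetric part of $\partial_xf$ is therefore at least $I/2$ everywhere. So the polynomial map $f$ is strongly monotone, and hence a diffeomorphism of $\R^4$.

\subsubsection*{Example 2}

Consider the polynomial differential equation
\[
\dot x=Y(x)-\|x\|^{b-2}\Psi(x)\,x-\|x\|^qx .
\]
Its solutions are bounded in forward time, and $\dot U=\rho^d(\psi+\rho^2)>0$ on $\R^4\setminus\{0\}$. Thus $U\to\infty$ along them, and the origin is globally asymptotically stable. The time-one map $f$ of its flow $\Phi_t$ is an injective analytic local diffeomorphism of the form \eqref{map}, with $DA(0)=\R^4$.

Theorem \ref{t2} carries over to this flow. Indeed,
\[
\int_0^\infty W(\Phi_t(x))\,dt=V_{\widetilde W}(x),\qquad \widetilde W=\int_0^1W\circ\Phi_t\,dt,
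\]
and $\widetilde W\ge0$ has the same order as $W$.

The example also shows that flat functions $W$ must be excluded. By the converse theorem of \cite{JW}, $f$ has a $C^\infty$ Lyapunov function $V$ on $\R^4$. Then \eqref{eq} has a smooth solution for the smooth positive definite function $W=V-V\circ f$. By Theorem \ref{t2}, all derivatives of this $W$ vanish at $0$.

\subsubsection*{Example 3}

The maps $f_\eps$ obtained from Example 1 are polynomial and satisfy the hypotheses of \cite{KBBB,KBGB}, so $V_\eps$ is analytic. Let $S=\sup_{B_0}V_\eps$, and let $K$, $c$ and $\delta_\eps$ be as in Theorem \ref{t3}. Suppose that a polynomial $P$ of degree at most $p$, where $p\ge1$, satisfies $|P-V_\eps|\le cS/4$ on a ball $B(x,R)\subset B_0$ with $x\in K$. Then
\[
R\le\frac8c\,p^2\exp\big(-c\,\eps^{-(1-q_0/q)}\big).
\]
To see this, we may assume $R>\delta_\eps$. Markov's inequality for a ball, $\sup\|\nabla P\|\le p^2R^{-1}\sup|P|$ \cite{Ke}, gives $\osc(P,x,\delta_\eps)\le4Sp^2\delta_\eps/R$. On the other hand, \eqref{osceps} gives $\osc(P,x,\delta_\eps)\ge cS/2$.

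Thus, to approximate $V_\eps$ to this accuracy on a fixed ball $K$ by local expansions centred in $K$, either their degree or their number must be exponentially large in $\eps^{-(1-q_0/q)}$.

The exponent $1-q_0/q$ is arbitrarily close to the best possible one. Consider any family of maps with $\|\partial_0f_\eps\|\le1$ and uniformly bounded second derivatives on a ball, whose orbits from an open set stay in that ball and satisfy $\|f_\eps^k(x)\|\le Ce^{-c\eps k}$. On that open set,
\[
\|\partial_xf_\eps^k\|\le\prod_{j<k}\big(1+C\|f_\eps^j(x)\|\big)\le e^{C/\eps},
\]
and so $\|\nabla V_\eps\|\le e^{C'/\eps}$. For such families the exponent in \eqref{osceps} cannot exceed $1$.

\begin{thebibliography}{99}

\bibitem{AE} A.A. Ahmadi, B. El Khadir, A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function, \emph{Systems Control Lett.} 121 (2018), 50--53.

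\bibitem{BR} A. Bacciotti, L. Rosier, \emph{Liapunov Functions and Stability in Control Theory}, 2nd ed., Springer, 2005.

\bibitem{Be} G.O. Berger, On the differentiability of the value function of switched linear systems under arbitrary and controlled switching, arXiv:2511.20037.

\bibitem{CP} S.C. Coutinho, J.V. Pereira, On the density of algebraic foliations without algebraic invariant sets, \emph{J. Reine Angew. Math.} 594 (2006), 117--135.

\bibitem{FH} T. Fisher, B. Hasselblatt, \emph{Hyperbolic Flows}, European Mathematical Society, 2019.

\bibitem{Ga} M.V. Gasanov, Converse Lyapunov theorems for planar singularities and two oscillatory modes, arXiv:2612.28914.

\bibitem{Je} O. Jenkinson, Ergodic optimization in dynamical systems, \emph{Ergodic Theory Dynam. Systems} 39 (2019), 2593--2618.

\bibitem{JW} Z.-P. Jiang, Y. Wang, A converse Lyapunov theorem for discrete-time systems with disturbances, \emph{Systems Control Lett.} 45 (2002), 49--58.

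\bibitem{KMY} J.L. Kaplan, J. Mallet-Paret, J.A. Yorke, The Lyapunov dimension of a nowhere differentiable attracting torus, \emph{Ergodic Theory Dynam. Systems} 4 (1984), 261--281.

\bibitem{KBBB} E. Kaslik, A.M. Balint, S. Birauas, St. Balint, Approximation of the domain of attraction of an asymptotically stable fixed point of a first order analytical system of difference equations, arXiv:math/0302338.

\bibitem{KBGB} E. Kaslik, A.M. Balint, A. Grigis, St. Balint, An extension of the characterization of the domain of attraction of an asymptotically stable fixed point in the case of a nonlinear discrete dynamical system, arXiv:math/0403035.

\bibitem{Ke} O.D. Kellogg, On bounded polynomials in several variables, \emph{Math. Z.} 27 (1928), 55--64.

\bibitem{LF} J. Liu, M. Fitzsimmons, A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function, arXiv:2607.16171.

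\bibitem{Pl} R.V. Plykin, Sources and sinks of A-diffeomorphisms of surfaces, \emph{Math. USSR-Sb.} 23 (1974), 233--253.

\bibitem{SFL} M. Serry, M. Fitzsimmons, J. Liu, Safe and robust domains of attraction for discrete-time systems: a set-based characterization and certifiable neural network estimation, arXiv:2603.03082.

\end{thebibliography}

\end{document}
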